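# A probabilistic cutting plane method with ε^{−1/3−o(1)} feasibility checks for LMIs with uniform, low-degree multi-affine interval uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

The probabilistic cutting plane method of Calafiore and Dabbene either finds, with high confidence, a point that violates an uncertain linear matrix inequality (LMI) with probability at most $\varepsilon$, or shows that the robustly feasible set contains no ball of a given radius. Its total iteration bound, like the sample bounds of later sequential and scenario methods, is proportional to $1/\varepsilon$.

We reach the same conclusion with $\varepsilon^{-1/3-o(1)}$ in place of $1/\varepsilon$, for any number of uncertain parameters. The parameters must be independent, be uniform or symmetric unimodal on intervals, and enter the LMI multi-affinely with degree $o(\ln(1/\varepsilon))$. The only new step is a random rounding of each sample. For every nondegenerate symmetric marginal law we identify the corresponding exponent, and prove that no method based on eigenvalue and subgradient evaluations has a smaller one. For such methods the exponent returns to one if squares of the parameters are allowed, or if the degree is a large multiple of $\ln(1/\varepsilon)$.

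*Keywords:* Randomized algorithms; Uncertain linear matrix inequalities; Sample complexity; Hypercontractivity

## 1. Introduction

Sequential randomized algorithms solve robust control problems by alternating two operations. A candidate solution is tested on random values of the uncertainty, and it is updated when a test fails. The update may be a gradient step (Calafiore & Polyak, 2001), an ellipsoid step (Kanev, De Schutter, & Verhaegen, 2003; Oishi, 2007), or a move to the analytic center of a polytope (Calafiore & Dabbene, 2007).

A typical application is the search for $P\succ0$ such that
$$A(\delta)^{\mathrm T}P+PA(\delta)\prec0, \tag{1}$$
where each entry of $A(\delta)$ ranges over an interval. Testing all vertex matrices is exact, but the number of tests is exponential in the order of $A$, even after the reduction of Alamo, Tempo, Ramírez, and Camacho (2008). Tractable relaxations are conservative (Ben-Tal & Nemirovski, 2002, 2009).

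Calafiore and Dabbene (2007, Theorems 2 and 3) give the following guarantee for their probabilistic analytic center cutting plane (P-ACCP) method. Suppose that the robustly feasible set lies in an $n$-dimensional hypercube of radius $R$. Within $N_{\rm outer}=O(n^2(R/r)^{2.1})$ outer iterations, either the method returns a point, or that set contains no ball of radius $r$. The probability of returning a point with violation probability above $\varepsilon$ is at most $\beta$. The total number of inner iterations, or *feasibility checks*, is
$$O\big(\varepsilon^{-1}N_{\rm outer}\ln(N_{\rm outer}/\beta)\big). \tag{2}$$

Two of the factors in (2) are well understood. The volumetric method of Vaidya (1996) gives $N_{\rm outer}=O(n\ln(nR/r))$, which is essentially optimal (Nemirovski & Yudin, 1983). The conversion of Littlestone (1989) reduces (2) to $O(\varepsilon^{-1}(N_{\rm outer}+\ln(1/\beta)))$. The factor $1/\varepsilon$ persists in later validation schemes (Alamo, Tempo, Luque, & Ramírez, 2015; Chamanbaz et al., 2016). It also appears in the scenario bound $O(\varepsilon^{-1}(n+\ln(1/\beta)))$ of Campi and Garatti (2008), which is tight for samples drawn from the given distribution.

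This paper lowers the power of $1/\varepsilon$. A cut is valid whenever it comes from a point of the uncertainty set, so the oracle is free to sample that set differently. We give a sampling rule that replaces (2) by
$$O\big(\varepsilon^{-1/\alpha-o(1)}N_{\rm outer}\ln(N_{\rm outer}/\beta)\big), \tag{3}$$
uniformly in the number of parameters and the size of the LMI. Here $\alpha$ depends on the marginal laws, and $\alpha=3$ for uniform parameters. Equivalently, in the uniform case the iteration budget (2) now yields violation level $\varepsilon^{3-o(1)}$.

The number of outer iterations is unchanged. Unlike (2), the bound (3) needs structure: independent symmetric interval parameters, and multi-affine dependence of degree $o(\ln(1/\varepsilon))$. For methods that see the LMI only through its largest eigenvalue and a subgradient, we prove that the exponent is optimal, and that neither multi-affinity nor the degree restriction can be dropped. The constants in (3) are large. For affine dependence and uniform parameters, we also prove an explicit bound that improves the factor $1/\varepsilon$ for every $\varepsilon<1/256$.

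The closest earlier idea is that of Nemirovski and Shapiro (2006), who sample an *amplified* perturbation and obtain sample sizes polynomial in $\ln(1/\varepsilon)$. Choi, Deo, Lagoa, and Subramanyam (2024) use a related scaling of the constraints. For a uniform law, amplified samples leave the uncertainty set. Their constraints can then exclude every robustly feasible point, so the infeasibility conclusion of P-ACCP is lost. Our samples stay in the uncertainty set.

Our proof uses hypercontractivity (Bonami, 1970), in the way Ahlswede and Gács (1976) used it to study the spreading of sets under product channels. The new ingredients are a rounding channel that preserves violations with a probability independent of the dimension, and a hypercontractive inequality for that channel on a suitable cone of functions.

Section 2 states the problem. Section 3 describes the oracle, and Section 4 the outer iterations. Section 5 contains the complexity bounds and the lower bounds. Section 6 evaluates the explicit bound on an example, and Section 7 concludes. The longest proof is in the Appendix.

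## 2. Problem statement

Let $\mathscr D=[-1,1]^\ell$; any box can be rescaled to this form. We study the LMI
$$F(x,\delta)=F_0(\delta)+\sum_{i=1}^n x_iF_i(\delta)\preccurlyeq0,\qquad \delta\in\mathscr D,$$
with real symmetric coefficient matrices. Set $f(x,\delta)\doteq\lambda_{\max}(F(x,\delta))$, and define
$$\mathscr X\doteq\{x: f(x,\delta)\le0\ \ \forall\delta\in\mathscr D\},\qquad V(x)\doteq\mathrm{Prob}\{f(x,\delta)>0\}.$$
The levels $\varepsilon,\beta\in(0,1)$ and a tolerance $r>0$ are given. For a random variable $Z$ we write $\|Z\|_p=(\mathrm E|Z|^p)^{1/p}$.

The first assumption is that of Calafiore and Dabbene (2007). The other two are additional.

**Assumption 1.** The set $\mathscr X$ lies in a known hypercube of radius $R>r$.

**Assumption 2.** The entries of the matrices $F_i(\delta)$ are polynomials of total degree at most $d$, with $d\ge1$. They are *multi-affine*, that is, affine in each $\delta_j$ separately.

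**Assumption 3.** The components $\delta_j$ are independent and symmetric about zero. For a known $\alpha\ge1$, each satisfies
$$\mathrm E\,e^{\alpha t\delta_j}\le(\cosh t)^\alpha\qquad\text{for all }t\in\mathbb R. \tag{4}$$

**Remark 1.** Problem (1) has $d=1$. Replacing $A$ by $A+BKC$, with independent interval matrices $A,B,C$ and a fixed gain $K$, gives $d=2$.

The next lemma shows which values of $\alpha$ are available.

**Lemma 1.** *Let $\mu$ be a symmetric law on $[-1,1]$ with variance $\nu>0$. The numbers $\alpha\ge1$ for which $\mu$ satisfies (4) form an interval $[1,\alpha^*(\mu)]$, and*
$$\min\{2,1/\nu\}\le\alpha^*(\mu)\le1/\nu .$$
*If $\mu$ has a density that is nonincreasing in $|u|$, then $\alpha^*(\mu)\ge3$. In particular, $\alpha^*=3$ for the uniform law, and $\alpha^*>1$ unless $\mu$ is supported on $\{-1,1\}$.*

**Proof.** Let $u\sim\mu$. Condition (4) reads $\|e^{tu}\|_\alpha\le\cosh t$, and its left side is continuous and nondecreasing in $\alpha$. Comparing second-order terms at $t=0$ gives $\alpha\nu\le1$.

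Take $\alpha=\min\{2,1/\nu\}$. Since $\mathrm Eu^{2k}\le\nu\le1/\alpha$ for $k\ge1$,
$$\mathrm Ee^{\alpha tu}\le1+(\cosh\alpha t-1)/\alpha .$$
The right side agrees with $(\cosh t)^\alpha$ at $t=0$. For $t\ge0$ and $z=\tanh t$, its derivative is
$$\sinh\alpha t=(\cosh t)^\alpha\,\frac{(1+z)^\alpha-(1-z)^\alpha}{2}\le\alpha z(\cosh t)^\alpha ,$$
where the inequality follows from the concavity of $w\mapsto w^{\alpha-1}$. The last expression is the derivative of $(\cosh t)^\alpha$, so (4) holds.

For a density nonincreasing in $|u|$, Chebyshev's integral inequality bounds $\mathrm E\cosh(3tu)$ by its value under the uniform law. Hence
$$\mathrm Ee^{3tu}\le\sum_{k\ge0}\frac{9^k}{2k+1}\frac{t^{2k}}{(2k)!}\le\sum_{k\ge0}\frac{9^k+3}{4}\frac{t^{2k}}{(2k)!}=\cosh^3t.\qquad\square$$

## 3. A cutting plane scheme with a rounding oracle

Suppose that $f(x,y)>0$ for some $y\in\mathscr D$. Let $\xi$ be a unit eigenvector for the largest eigenvalue of $F(x,y)$. The vector $a$ with entries $\xi^{\mathrm T}F_i(y)\xi$, $i=1,\dots,n$, is a subgradient of $f(\cdot,y)$ at $x$. Every $x'\in\mathscr X$ satisfies $0\ge f(x,y)+a^{\mathrm T}(x'-x)$, and therefore
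$$\mathscr X\subseteq\{x':a^{\mathrm T}x'\le a^{\mathrm T}x\}. \tag{5}$$
If $a=0$, then $\mathscr X$ is empty. These facts hold however $y\in\mathscr D$ was chosen.

### 3.1. Rounding a sample

Fix $\gamma\in(0,1/(6\alpha)]$. A number $u\in[-1,1]$ is *rounded* as follows.

- If $|u|\le1-2\gamma$, replace it by $\pm1$ with probabilities $(1\pm u)/2$.
- If $|u|>1-2\gamma$, put $s=\operatorname{sgn}u$. Replace $u$ by $s$ with probability $1-\gamma$, and by $s-(s-u)/\gamma$ with probability $\gamma$.

The result lies in $[-1,1]$ and has mean $u$. It is either constant or takes two values, each with probability at least $\gamma$. The second rule secures this last property near the endpoints.

Let $y$ be obtained by drawing $\delta$ and rounding its components independently. Define
$$\tilde V(x)\doteq\mathrm{Prob}\{f(x,y)>0\}.$$

### 3.2. Inner iterations: the rounding oracle

```
[feas, a] = r-oracle(x, N)
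1. for i = 1,...,N
2.     draw a fresh sample δ and round it to y
3.     if f(x,y) > 0, return feas = FALSE and the subgradient a
4. end for
5. return feas = TRUE
```

Rounding adds $O(\ell)$ operations to a check. Let
$$h(\gamma)=-\gamma\log_2\gamma-(1-\gamma)\log_2(1-\gamma).$$
For a parameter $p>2$, put
$$q\doteq\alpha\,(1-h(\gamma))(1-2\alpha\gamma)(p-2),\qquad \kappa\doteq\tfrac14(\gamma/3)^d,\qquad \eta\doteq\kappa^p\varepsilon^{p/q}. \tag{6}$$
The ratio $p/q$ tends to $1/\alpha$ as $\gamma\to0$ and $p\to\infty$. The following theorem is proved in the Appendix.

**Theorem 1** (*Success of the rounding oracle*). *Under Assumptions 2 and 3, every $x\in\mathbb R^n$ satisfies*
$$\tilde V(x)\ge\kappa^p\,V(x)^{p/q}. \tag{7}$$
*Consequently, a point with $V(x)>\varepsilon$ has $\tilde V(x)>\eta$, and the oracle accepts it with probability at most $e^{-\eta N}$.*

Neither $\ell$, nor $n$, nor the size of the LMI appears in (7).

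## 4. Outer iterations

An *outer scheme* computes each query point from the initial hypercube and the earlier cuts. We call $N_{\rm outer}$ a *cut bound* for the scheme if receiving $N_{\rm outer}$ valid cuts (5), with nonzero normals, implies that $\mathscr X$ contains no ball of radius $r$.

The analytic center scheme has a cut bound $O(n^2(R/r)^{2.1})$ (Goffin, Luo, & Ye, 1996; Calafiore & Dabbene, 2007). The volumetric scheme has a cut bound $O(n\ln(nR/r))$ (Vaidya, 1996). Both bounds hold for arbitrary valid cuts.

We distribute the risk $\beta$ over the iterations as in Oishi (2007), setting
$$N(k)\doteq\Big\lceil\frac1\eta\ln\frac{\pi^2k^2}{6\beta}\Big\rceil . \tag{8}$$

```
Cutting plane algorithm with rounding
1. for k = 1,...,N_outer
2.     compute the query point x_k of the outer scheme
3.     [feas, a_k] = r-oracle(x_k, N(k))
4.     if feas == TRUE, return x_k
5.     if a_k == 0, goto 8
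6.     pass the cut (5) to the outer scheme
7. end for
8. declare that X contains no ball of radius r
```

## 5. Properties and convergence

### 5.1. A bound on the total number of iterations

**Theorem 2** (*Main result*). *Let Assumptions 1–3 hold, and let the outer scheme have cut bound $N_{\rm outer}$.*

1. *In at most $N_{\rm outer}$ outer iterations, the algorithm returns a point or correctly declares that $\mathscr X$ contains no ball of radius $r$.*
2. *The probability that it returns a point with $V(x)>\varepsilon$ is at most $\beta$.*
3. *It performs at most $N_{\rm outer}N(N_{\rm outer})$ feasibility checks.*

*Moreover, there are $\tau_0,C>0$, depending only on $\alpha$, with the following property. If $\tau\doteq d/\ln(1/\varepsilon)\le\tau_0$, then the choices $\gamma=\tau$ and $p=(\tau\ln(1/\tau))^{-1/2}$ bound the number of checks by*
$$N_{\rm outer}\left\lceil\varepsilon^{-1/\alpha-C\sqrt{\tau\ln(1/\tau)}}\,\ln\frac{\pi^2N_{\rm outer}^2}{6\beta}\right\rceil . \tag{9}$$

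**Proof.** Rounded samples lie in $\mathscr D$, so all cuts are valid. This proves the first assertion.

Given the past, $x_k$ is fixed and the samples of iteration $k$ are fresh. By Theorem 1, the probability of reaching iteration $k$ and accepting a point with $V(x_k)>\varepsilon$ is at most $6\beta/(\pi^2k^2)$. Summing over $k$ proves the second assertion. The third holds because $N(k)$ is nondecreasing.

For small $\tau_0$, the stated choices satisfy $\gamma\le1/(6\alpha)$ and $p\ge4$. Since $\ln(1/\kappa)\le d\ln(12/\gamma)$, definition (6) gives
$$\frac{\ln(1/\eta)}{\ln(1/\varepsilon)}\le\frac{1}{\alpha(1-h(\tau))(1-2\alpha\tau)(1-2/p)}+p\tau\ln\frac{12}{\tau}.$$
As $h(\tau)=O(\tau\ln(1/\tau))$, the right side is at most $1/\alpha+C\sqrt{\tau\ln(1/\tau)}$. $\square$

For uniform or symmetric unimodal densities and $d=o(\ln(1/\varepsilon))$, Lemma 1 shows that the exponent in (9) is $1/3+o(1)$.

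**Remark 2.** Because (7) holds for every $x$, it also applies to optimization. Under the existence and uniqueness assumptions of Campi and Garatti (2008), a scenario program with $O((n+\ln(1/\beta))/\eta)$ rounded samples has a solution with $\tilde V\le\eta$, with probability at least $1-\beta$. By Theorem 1, this solution has $V\le\varepsilon$. Its cost does not exceed the robust optimum, since all samples lie in $\mathscr D$.

### 5.2. Explicit constants for affine dependence

In the affine uniform case, sampling the vertices gives bounds with larger exponents but much smaller constants.

**Theorem 3.** *Let $F$ be affine in $\delta$, and let $\delta$ be uniform on $\mathscr D$. Let $V_{\rm v}(x)$ be the fraction of vertices $\sigma\in\{-1,1\}^\ell$ with $f(x,\sigma)>0$. Then*
$$V(x)\le\min\{16\,V_{\rm v}(x)^{3/2},\ 2048\,V_{\rm v}(x)^2\}.$$
*If the oracle samples uniform vertices, assertions 1–3 of Theorem 2 therefore hold, under Assumption 1, with*
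$$\eta=\max\{(\varepsilon/16)^{2/3},\ (\varepsilon/2048)^{1/2}\}. \tag{10}$$

**Proof.** The set $\mathscr A=\{u\in\mathbb R^\ell:f(x,u)>0\}$ has convex complement. Thus, if $u\in\mathscr A$ and $\zeta$ is a symmetric random vector, at least one of $u\pm\zeta$ lies in $\mathscr A$. Hence
$$\mathrm{Prob}\{u+\zeta\in\mathscr A\}\ge1/2. \tag{11}$$

Fix $j\in\{1,2\}$. Take independent uniform sign vectors $s^{(1)},\dots,s^{(j)},s'$ and an independent uniform $w\in[0,1]^\ell$. Writing $\circ$ for the entrywise product, we may represent $\delta$ and define $z$ by
$$\delta=b+2^{-j}w\circ s',\qquad z=b+2^{-j}s',\qquad\text{where } b=\sum_{k=1}^j2^{-k}s^{(k)} .$$

We first use the argument of the contraction principle (Kahane, 1985). Condition on $b$ and $w$. Let $S_k$ agree with $s'$ on the $k$ coordinates with largest $w_i$, and vanish elsewhere. The vector $w\circ s'$ is a convex combination of $S_0,\dots,S_\ell$. So $\delta\in\mathscr A$ implies $b+2^{-j}S_k\in\mathscr A$ for some $k$. At the first such $k$, the remaining signs are still independent and uniform. By (11),
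$$V(x)\le2\,\mathrm{Prob}\{z\in\mathscr A\}. \tag{12}$$

Given $z$, let $\sigma$ have independent sign entries with means $z_i$. Unconditionally, $\sigma$ is a uniform vertex. It can be generated from $z$ by $j$ conditionally symmetric moves. When $j=2$, the entries equal to $\pm1/2$ first move by $\pm1/2$. In both cases, the zero entries then move by $\pm1$. By (11),
$$\mathrm{Prob}\{\sigma\in\mathscr A\mid z\}\ge2^{-j}\qquad\text{whenever }z\in\mathscr A. \tag{13}$$

Let $|t|\le1$. For $j=1$,
$$\mathrm E(1+tz_i)^3=1+\tfrac32t^2\le(1+t^2)^{3/2}=\|1+t\sigma_i\|_2^3 .$$
For $j=2$, we have $\mathrm Ez_i^2=3/8$ and $\mathrm Ez_i^4=9/32$. Using $(1-t^2)^{5/2}\ge1-\frac52t^2$,
$$\mathrm E(1+tz_i)^5=1+\tfrac{15}4t^2+\tfrac{45}{32}t^4\le\tfrac12\big(1+10t^2+5t^4+(1-t^2)^{5/2}\big)=\|1+t\sigma_i\|_{5/2}^5 .$$
Every nonnegative function of one sign is a multiple of some $1+t\sigma_i$. The induction of Appendix A.3 therefore gives
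$$\|\mathrm E[g(\sigma)\mid z]\|_{q'}\le\|g(\sigma)\|_{p'}$$
for all $g\ge0$ on $\{-1,1\}^\ell$. Here $(p',q')=(2,3)$ for $j=1$, and $(p',q')=(5/2,5)$ for $j=2$.

Take $g=\mathbf 1_{\mathscr A}$. Then (12) and (13) give $V(x)\le2\cdot2^{jq'}V_{\rm v}(x)^{q'/p'}$, which is the claimed inequality. The last assertion follows as in Theorem 2. $\square$

### 5.3. Optimality of the exponent

A *check-based method* knows the distribution and the problem dimensions. It chooses pairs $(x,\delta)\in\mathbb R^n\times\mathscr D$, adaptively and possibly at random. For each pair it receives $f(x,\delta)$ and a subgradient in $x$. It has no other access to $F$, but its computation is unrestricted. P-ACCP and the algorithms above are of this kind.

Call the method *correct* on an instance if, with probability at least $2/3$, it returns a point with $V\le\varepsilon$ or truthfully declares that $\mathscr X$ contains no ball of radius $r$.

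**Theorem 4.** *Let the $\delta_j$ be independent, with a common symmetric law $\mu$ on $[-1,1]$ of positive variance. Take $n=1$, $R=1$ and $r=1/2$, and let $\ell$ be unrestricted. Consider one of the following classes and numbers $\theta$:*

1. *affine dependence, and $\theta>\alpha^*(\mu)$;*
2. *polynomial dependence of degree two, squares allowed, and $\theta>1$;*
3. *multi-affine dependence of degree at most $K\ln(1/\varepsilon)$, and $\theta>1$, where $K$ is a suitable constant depending only on $\mu$.*

*There is $c=c(\mu,\theta)>0$ such that, for all sufficiently small $\varepsilon$, every check-based method that is correct on the class needs at least $c\,\varepsilon^{-1/\theta}$ checks in the worst case.*

**Proof.** In the three cases, respectively, put
$$\omega(u)=tu-\ln\cosh t,\qquad \omega(u)=tu-\tfrac12t^2u^2,\qquad \omega(u)=\ln(1+u/2).$$
Each function satisfies
$$\tfrac12\big(e^{\omega(u)}+e^{\omega(-u)}\big)\le1\qquad\text{for }|u|\le1. \tag{14}$$

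Let $\psi(\lambda)=\ln\mathrm Ee^{\lambda\omega(\delta_1)}$. We can arrange that $\psi(\theta)>0$. In case 1, choose $t$ at which (4) fails for $\alpha=\theta$. In case 2, choose $t$ small, since
$$\mathrm Ee^{\theta\omega(\delta_1)}=1+\tfrac12\theta(\theta-1)t^2\,\mathrm E\delta_1^2+O(t^3).$$
In case 3, $\psi$ is strictly convex and $\psi(0)=\psi(1)=0$.

Put $\zeta=\psi(\theta)/(2\theta)$ and $B=\psi'(\theta)-\zeta$. Convexity gives $\theta\psi'(\theta)\ge\psi(\theta)$, so $B\ge\psi'(\theta)/2>0$. For $s\in\{-1,1\}^\ell$, define
$$\phi_s(\delta)=\sum_j\omega(s_j\delta_j)-B\ell$$
in cases 1 and 2. In case 3, use the polynomial $\phi_s(\delta)=\prod_j(1+s_j\delta_j/2)-e^{B\ell}$, which has the same sign as that expression.

Under the tilted law $e^{\theta\omega-\psi(\theta)}d\mu$, the mean of $\omega$ is $\psi'(\theta)$. For large $\ell$, the event $|\sum_j\omega(\delta_j)-\ell\psi'(\theta)|<\zeta\ell$ thus has tilted probability at least $1/2$. Undoing the tilt, and using the symmetry of $\mu$, we obtain
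$$\mathrm{Prob}\{\phi_s(\delta)>0\}\ge\tfrac12e^{\ell\psi(\theta)-\theta\ell(\psi'(\theta)+\zeta)}=\tfrac12e^{-\theta B\ell}. \tag{15}$$
Choose $\ell$ as the largest integer for which the right side exceeds $\varepsilon$. In case 3, $\ell\le K\ln(1/\varepsilon)$ with $K=2/\psi'(1)$.

Consider the instances
$$F(x,\delta)=\operatorname{diag}(0,\ x-1,\ -x-1,\ \phi(\delta)).$$
Let the subgradient be that of the first maximal diagonal entry. If $\phi\equiv-1$, then $\mathscr X=[-1,1]$, and a correct method returns a point with probability at least $2/3$. If $\phi=\phi_s$, then every $x$ has $V(x)>\varepsilon$ by (15), and the method returns a point with probability at most $1/3$.

With the same internal randomness, the two runs agree until a check has $\phi_s(\delta)\ge0$. For each $s$, the run with $\phi\equiv-1$ must therefore contain such a check with probability at least $1/3$.

For any fixed $\delta\in\mathscr D$, Markov's inequality and (14) show that $\phi_s(\delta)\ge0$ for at most a fraction $e^{-B\ell}$ of the vectors $s$. Averaging over $s$, a method with at most $N$ checks must satisfy $Ne^{-B\ell}\ge1/3$. Finally, the maximality of $\ell$ gives $e^{-B\ell}\le e^B(2\varepsilon)^{1/\theta}$. $\square$

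Theorems 2 and 4 show that, for fixed $d$ and common marginal law $\mu$, the optimal exponent of $1/\varepsilon$ among check-based methods is exactly $1/\alpha^*(\mu)$.

## 6. Numerical example

Calafiore and Dabbene (2007) treat problem (1) with 100 interval entries, $\varepsilon=10^{-4}$ and $\beta=10^{-12}$. Their run stops at $k=201$, after 387,357 checks of the final point. Taking the entries to be independent and uniform, the table compares their inner iteration limit with (8) and (10), at the same $k$ and $\beta$.

| $\varepsilon$ | P-ACCP limit | Limit from Theorem 3 | Ratio |
|---|---|---|---|
| $10^{-4}$ | $3.87\times10^5$ | $1.14\times10^5$ | 3.4 |
| $10^{-6}$ | $3.87\times10^7$ | $1.75\times10^6$ | 22 |
| $10^{-8}$ | $3.87\times10^9$ | $1.75\times10^7$ | 221 |

These figures are evaluations of the bounds, not simulation results. For given $k$, they do not depend on the order $n_a$ of the matrix. The reduced vertex set has about $2^{2n_a}$ elements, so enumerating it is competitive at $n_a=10$ but no longer at $n_a=20$.

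## 7. Conclusions

For independent symmetric interval parameters with low-degree multi-affine dependence, rounding the samples preserves the guarantee of P-ACCP and lowers the exponent of $1/\varepsilon$ in its total iteration bound. For uniform parameters the exponent falls from one to $1/3$, which is optimal among check-based methods.

We have not determined the exact lower-order factor in (9). Our lower bounds also leave open what can be gained by methods that inspect the coefficient matrices directly.

## Appendix A. Proof of Theorem 1

Fix $x$, and let $\mathscr A=\{\delta\in\mathscr D:f(x,\delta)>0\}$. For bounded measurable $g$, let $Tg(\delta)$ be the expectation of $g(y)$ when $y$ is the rounding of $\delta$. We bound $T\mathbf 1_{\mathscr A}$ from below on $\mathscr A$, and from above in norm.

### A.1. A violation survives rounding

We show that
$$T\mathbf 1_{\mathscr A}(\delta)\ge\kappa\qquad\text{for every }\delta\in\mathscr A. \tag{A.1}$$
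The fourth-moment argument is standard; see O'Donnell (2014, Chapters 9 and 10).

Fix $\delta\in\mathscr A$. Choose $\xi$ such that the polynomial $\phi(\cdot)=\xi^{\mathrm T}F(x,\cdot)\xi$ is positive at $\delta$. It is multi-affine, so $Z=\phi(y)-\phi(\delta)$ has mean zero. Also, $Z\ge0$ implies $y\in\mathscr A$.

Normalize the nonconstant differences $y_j-\delta_j$ to variables $\chi_j$ of variance one. They are independent and centered. Each takes two values with probabilities at least $\gamma$, so $\chi_j^2\le1/\gamma$. Hence
$$|\mathrm E\chi_j^3|\le\gamma^{-1/2},\qquad \mathrm E\chi_j^4\le\gamma^{-1}.$$

Put $L=3/\gamma\ge18$. We claim that every multi-affine polynomial $Q$ of degree at most $k$ in these variables satisfies
$$\mathrm EQ^4\le L^k(\mathrm EQ^2)^2. \tag{A.2}$$
This is clear for constants. Inducting on the number of variables, write $Q=Q_0+\chi Q_1$, where $Q_0$ and $Q_1$ do not involve the last variable $\chi$, and $\deg Q_1\le k-1$. Since
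$$4\gamma^{-1/2}|Q_0Q_1^3|\le2Q_0^2Q_1^2+2\gamma^{-1}Q_1^4,$$
expansion gives
$$\mathrm EQ^4\le\mathrm EQ_0^4+8\,\mathrm EQ_0^2Q_1^2+L\,\mathrm EQ_1^4 .$$
Let $e_i=\mathrm EQ_i^2$. By Cauchy–Schwarz and the induction hypothesis, the right side is at most
$$L^k\big(e_0^2+8L^{-1/2}e_0e_1+e_1^2\big)\le L^k(e_0+e_1)^2 .$$
This proves (A.2).

If $Z\equiv0$, then (A.1) is immediate. Otherwise, Hölder's inequality and (A.2) give
$$(\mathrm E|Z|)^2\ge(\mathrm EZ^2)^3/\mathrm EZ^4\ge L^{-d}\,\mathrm EZ^2 .$$
Since $\mathrm E\max\{Z,0\}=\frac12\mathrm E|Z|$, Cauchy–Schwarz yields $\mathrm{Prob}\{Z>0\}\ge\frac14L^{-d}=\kappa$. This proves (A.1).

In particular, $\tilde V(x)\ge\kappa V(x)$, which implies (7) when $q<p$. From now on assume $q\ge p$.

### A.2. A norm inequality for one parameter

**Lemma 2.** *Let $u\in[-1,1]$ be symmetric and satisfy (4), and let $y$ be its rounding. Suppose that $q\ge p$, and that the measurable function $g$ satisfies*
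$$0\le g(w)\le g(1)+g(-1)\qquad\text{for all }w\in[-1,1]. \tag{A.3}$$
*Then $\|Tg(u)\|_q\le\|g(y)\|_p$.*

**Proof.** Let $v=u$ if $|u|\le1-2\gamma$, and $v=\operatorname{sgn}u$ otherwise. Put
$$\alpha_1=\alpha(1-h(\gamma)),\qquad q_1=\alpha_1(p-2).$$

*Step 1: $v$ satisfies (4) with $\alpha_1$ in place of $\alpha$.* For $|w|\le1$, let
$$I(w)=\sup_t\,(tw-\ln\cosh t)=\sum_{k\ge1}\frac{w^{2k}}{2k(2k-1)} .$$
Put $\vartheta=1-2\gamma$. Then $I(1)=\ln2$ and $I(\vartheta)=(1-h(\gamma))\ln2$. The sequences $\vartheta^{2k}$ and $w^{2k}$ are both nonincreasing. Chebyshev's sum inequality thus gives $I(\vartheta w)I(1)\ge I(\vartheta)I(w)$, that is,
$$\alpha I(\vartheta w)\ge\alpha_1I(w). \tag{A.4}$$

Let $\Psi(\lambda)=\ln\mathrm Ee^{\lambda v}$. The variable $v$ is symmetric and $\vartheta|v|\le|u|$. Hence (4) gives $\Psi(\alpha\vartheta t)\le\alpha\ln\cosh t$.

Fix $\lambda$, and put $w=\Psi'(\lambda)\in[-1,1]$. By convexity of $\Psi$, for every $t$,
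$$\lambda w-\Psi(\lambda)\ge\alpha\vartheta tw-\Psi(\alpha\vartheta t)\ge\alpha(t\vartheta w-\ln\cosh t).$$
Take the supremum over $t$ and use (A.4). This gives
$$\lambda w-\Psi(\lambda)\ge\alpha_1I(w)\ge\lambda w-\alpha_1\ln\cosh(\lambda/\alpha_1).$$
Therefore
$$\mathrm Ee^{\alpha_1tv}\le(\cosh t)^{\alpha_1}\qquad\text{for all }t. \tag{A.5}$$

*Step 2: the endpoint values.* Define
$$X=\frac{1+v}2\,g(1)+\frac{1-v}2\,g(-1),\qquad S=\Big(\frac{g(1)^p+g(-1)^p}{2}\Big)^{1/p}.$$
If $S=0$, then $g\equiv0$ by (A.3), and the lemma is trivial. Otherwise we claim that
$$\|X\|_{q_1}\le S. \tag{A.6}$$

By symmetry and scaling, take $g(1)=1$ and $g(-1)=1-z$, with $z\in[0,1]$. Then $X\le e^{-z(1-v)/2}$. With $\rho=p-2$, inequality (A.5) gives
$$\ln\|X\|_{q_1}\le\frac1\rho\ln\frac{1+e^{-\rho z}}2 .$$
It remains to bound the right side by $\ln S=\frac1p\ln\frac{1+(1-z)^p}{2}$. Both expressions vanish at $z=0$. For $z<1$, their derivatives are, respectively,
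$$-\frac1{1+e^{\rho z}}\qquad\text{and}\qquad-\frac1{(1-z)^{1-p}+1-z}.$$
The first is no larger than the second, because
$$(1-z)^{1-p}\ge e^{\rho z}e^z\ge e^{\rho z}+z .$$
This proves (A.6), with $z=1$ following by continuity.

*Step 3: the interior values.* Rescale $g$ so that $S=1$. Then $g\le2$ by (A.3).

Given $u$, the law of $y$ is a mixture of two laws. With weight $1-\gamma$, it is that of a sign with mean $v$. With weight $\gamma$, it is that of a variable $y'$. Under the first rounding rule, $y'$ is a sign with mean $u$; under the second, $y'=s-(s-u)/\gamma$.

Let $W=\mathrm E[g(y')\mid u]\in[0,2]$. Using $\mathrm Ev=0$ and Jensen's inequality, we have
$$Tg(u)=(1-\gamma)X+\gamma W,\qquad \mathrm Eg(y)^p\ge1+\gamma(\mathrm EW^p-1). \tag{A.7}$$

Put $\lambda=2\alpha\gamma\le1/3$ and $b=(1-\gamma)/(1-\lambda)\ge1$. Bernoulli's inequality gives
$$Tg(u)=(1-\lambda)\big(1+b(X-1)\big)+\lambda\Big(1+\frac{W-1}{2\alpha}\Big)\le(1-\lambda)X^b+\lambda\Big(1+\frac{W-1}{2\alpha}\Big).$$
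Since $bq=(1-\gamma)q_1\le q_1$, inequality (A.6) implies $\mathrm EX^{bq}\le1$. By convexity of the $q$th power,
$$\mathrm E(Tg(u))^q\le1-\lambda+\lambda\,\mathrm E\Big(1+\frac{W-1}{2\alpha}\Big)^q. \tag{A.8}$$

Next, for $|z|\le1$,
$$\Big(1+\frac z{2\alpha}\Big)^q\le1+\frac{q}{2\alpha p}\big((1+z)^p-1\big). \tag{A.9}$$
The two sides agree at $z=0$, so it suffices to compare their derivatives on either side of zero. By (6), $(q-1)/(2\alpha)\le(p-1)/2$. For $0\le z\le1$,
$$\Big(1+\frac z{2\alpha}\Big)^{q-1}\le e^{z(p-1)/2}\le(1+z)^{p-1}.$$
For $-1\le z\le0$,
$$\Big(1+\frac z{2\alpha}\Big)^{q-1}\ge(1+z)^{(q-1)/(2\alpha)}\ge(1+z)^{p-1}.$$
This proves (A.9).

Substitute (A.9), with $z=W-1$, into (A.8). Since $q/p\ge1$, Bernoulli's inequality and (A.7) yield
$$\mathrm E(Tg(u))^q\le1+\frac qp\,\gamma(\mathrm EW^p-1)\le\big(1+\gamma(\mathrm EW^p-1)\big)^{q/p}\le\|g(y)\|_p^q.\qquad\square$$

### A.3. Passing to many parameters

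Suppose that a bounded measurable function $g$ on $\mathscr D$ satisfies (A.3) in each coordinate, for all values of the other coordinates. We show by induction on $\ell$ that
$$\|Tg(\delta)\|_q\le\|g(y)\|_p. \tag{A.10}$$

The case $\ell=1$ is Lemma 2. For larger $\ell$, write $\delta=(\delta_1,\bar\delta)$ and $y=(y_1,\bar y)$. Let $\bar T$ be the rounding operator in the last $\ell-1$ coordinates, and put $G(w)=\|g(w,\bar y)\|_p$. By the triangle inequality, $G$ satisfies (A.3).

Fix $\delta_1$ and take norms over $\bar\delta$. Minkowski's integral inequality and the induction hypothesis give
$$\|Tg(\delta_1,\bar\delta)\|_q\le\mathrm E\big[\,\|\bar Tg(y_1,\bar\delta)\|_q\,\big|\,\delta_1\big]\le\mathrm E[G(y_1)\mid\delta_1].$$
Now take the $q$-norm over $\delta_1$ and apply Lemma 2 to $G$. The result is at most $\|G(y_1)\|_p=\|g(y)\|_p$, which proves (A.10).

Finally, $g=\mathbf 1_{\mathscr A}$ satisfies the hypothesis. Indeed, $f(x,\cdot)$ is convex in each coordinate by Assumption 2. If it is positive at a point, it remains positive when that coordinate is moved to at least one of $\pm1$. Combining (A.1) and (A.10),
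$$\kappa\,V(x)^{1/q}\le\|T\mathbf 1_{\mathscr A}(\delta)\|_q\le\tilde V(x)^{1/p}.$$
This is (7). If $V(x)>\varepsilon$, then $\tilde V(x)>\eta$, and $N$ independent checks all pass with probability at most $(1-\eta)^N\le e^{-\eta N}$. $\square$
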